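# EQUIVALENCE AND SINGULARITY OF THE LAWS OF THE NUMBERS OF DISTINCT OBSERVATIONS FROM TWO DISCRETE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_n$ be the number of distinct values among the first $n$ observations from a fixed discrete distribution with infinitely many atoms. We ask when one realization of the sequence $(K_n)$ distinguishes two such distributions without error. The two laws of this sequence are always equivalent or mutually singular. Suppose that one distribution is regularly varying with index in $(0,1)$, the other being arbitrary. Then the laws are equivalent if and only if $\sum_n(\sqrt{a_n}-\sqrt{a_n'})^2<\infty$, where $a_n$ and $a_n'$ are the probabilities that observation $n+1$ is new. This is Kakutani's condition for independent increments, although the increments of $(K_n)$ are dependent. Under further regularity conditions we give a criterion for slower growth of $K_n$. For every distribution with infinitely many atoms, the splitting of a single atom is detected if and only if $\sum_n1/(n^2a_n)=\infty$.

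*Key Words and Phrases:* Hoeffding decomposition, infinite occupancy scheme, Kakutani dichotomy, number of distinct observations, species accumulation curve.

## 1. Introduction

Let $p=(p_1,p_2,\ldots)$ be a nonincreasing sequence of positive numbers with sum one. Let $X_1,X_2,\ldots$ be independent random variables with $P(X_n=i)=p_i$, whose values we call species. Let $K_n$ be the number of distinct values among $X_1,\ldots,X_n$. The sequence $(K_n)_{n\ge1}$ is the species accumulation curve, and we denote its law by $\mathcal L_p$. The increments $\xi_n=K_n-K_{n-1}$ take the values 0 and 1, with

$$a_n(p)=P(\xi_{n+1}=1)=\sum_ip_i(1-p_i)^n. \tag{1}$$

Suppose for a moment that $p$ is drawn from a Dirichlet process with total mass $\theta$. After averaging over $p$, the increments are independent and $K_n/\log n\to\theta$ almost surely (a.s.) (Korwar and Hollander (1973)). Yamato (2012) combined this independence with a Poisson approximation, and bounded the rate at which the law of $K_n/\log n$ approaches the mixing distribution in a mixture of Dirichlet processes. For Gibbs partitions in general, the growth of $K_n$ identifies the extreme component (Gnedin and Pitman (2006)).

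These results tell what the curve reveals about the prior. We ask what it reveals about the population $p$ which is actually sampled. Let $q$ be another sequence of the same kind. If $\mathcal L_p$ and $\mathcal L_q$ are singular, the curve discriminates between $p$ and $q$ with error probabilities tending to zero. If they are equivalent, no parameter taking different values at $p$ and $q$ can be estimated consistently from the curve.

Accumulation curves are sometimes modelled with independent increments (see, for example, Zito et al. (2020)). In such a model, with success probabilities tending to zero, the theorem of Kakutani (1948) says that the two laws are equivalent if and only if

$$\sum_{n=1}^\infty\Big(\sqrt{a_n(p)}-\sqrt{a_n(q)}\Big)^2<\infty. \tag{2}$$

For a fixed $p$, however, the increments are dependent (Nacu (2006)), and the dependence does not vanish in the limit. We say that $p$ is regularly varying with index $\alpha$ if $\nu_p(t)=\#\{i:p_i\ge1/t\}$ is so. For $0<\alpha<1$ we then have $\mathrm{Var}\,K_n\sim(2^\alpha-1)EK_n$ (Karlin (1967)), whereas independence would give $\mathrm{Var}\,K_n\sim EK_n$.

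Two partial answers come from classical results. By Karlin's strong law, the laws are singular unless the ratio of the two expectations of $K_n$ tends to one. In continuous time the species are discovered at independent exponential times. If each time carries the label of its species, Kakutani's theorem gives equivalence exactly when $\sum_i\log^2(p_i/q_i)<\infty$. The curve does not record the labels, and our problem lies between these two conditions.

The closest work on unlabelled independent points concerns the deletion of a point from a perturbed lattice (Holroyd and Soo (2013), Peres and Sly (2014)), and the distance from a finite permutation mixture to an i.i.d. sample (Han and Niles-Weed (2024)). We know of no earlier criterion for the equivalence of $\mathcal L_p$ and $\mathcal L_q$.

We prove below that (2) is necessary and sufficient whenever $p$ is regularly varying with index in $(0,1)$, with no assumption on $q$. We also treat slower growth under additional conditions, and we determine, for every $p$, whether the curve detects one extra species.

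## 2. Equivalence and singularity of $\mathcal L_p$ and $\mathcal L_q$

Throughout, $p$ and $q$ are infinite nonincreasing sequences of positive numbers with sum one. For $t\ge0$ we put

$$\Phi_p(t)=\sum_i(1-e^{-p_it}),\qquad m_p(t)=\Phi_p'(t)=\sum_ip_ie^{-p_it},\qquad \rho(t)=t\,m_p(t),$$

and $U=\Phi_p-\Phi_q$. The functions $\Phi_p$ and $m_p$ are the Poissonized versions of $EK_n$ and $a_n(p)$. We define

$$H_1=\int_0^\infty\big(\sqrt{m_p}-\sqrt{m_q}\big)^2dt,\qquad H_2=\int_1^\infty\frac{U^2}{t^2(m_p+m_q)}\,dt,\qquad \delta_i=\Big|\log\frac{p_i}{q_i}\Big|.$$

**Theorem 2.1.** *For all $p$ and $q$, the laws $\mathcal L_p$ and $\mathcal L_q$ are either equivalent or singular. They are singular if $H_1+H_2=\infty$.*

Our main result is the following.

**Theorem 2.2.** *Suppose that*

$$\frac12<\liminf_{t\to\infty}\frac{m_p(2t)}{m_p(t)}\le\limsup_{t\to\infty}\frac{m_p(2t)}{m_p(t)}<1. \tag{3}$$

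*Then, for every $q$, the laws $\mathcal L_p$ and $\mathcal L_q$ are equivalent if (2) holds and singular otherwise.*

If $p$ is regularly varying with index $\alpha\in(0,1)$, the ratio in (3) tends to $2^{\alpha-1}$, so that (3) holds. (See Karlin (1967) or Gnedin et al. (2007).) We derive Theorem 2.2 from a more general statement.

**Theorem 2.3.** *Suppose that*

$$0<\liminf_{t\to\infty}\frac{m_p(2t)}{m_p(t)}\le\limsup_{t\to\infty}\frac{m_p(2t)}{m_p(t)}<1, \tag{4}$$

*and that at least one of the following conditions holds:*

*(i) $\log\rho(t)\ge(\log t)^\beta$ for some $\beta>1/2$ and all large $t$;*

*(ii) $\limsup_i p_{i+1}/p_i<1$;*

*(iii) $\sum_i\delta_i^2/\rho(1/p_i)<\infty$.*

*Then $\mathcal L_p$ and $\mathcal L_q$ are equivalent if and only if $H_1+H_2<\infty$.*

Conditions (i) and (ii) do not involve $q$. The last theorem needs no regularity.

**Theorem 2.4.** *Let $p$ be arbitrary, and let $q$ be obtained by splitting one term of $p$ into two positive terms. Then $\mathcal L_p$ and $\mathcal L_q$ are singular if $\sum_n1/(n^2a_n(p))=\infty$, and equivalent otherwise.*

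In Subsection 2.1 we pass to continuous time and prove Theorem 2.1. In Subsection 2.2 we compare $p_i$ with $q_i$. Subsection 2.3 contains the main step, a bound which exploits the absence of labels, and the proofs of Theorems 2.2 and 2.3. Theorem 2.4 is proved in Subsection 2.4. The letters $c$ and $C$ denote positive constants which may depend on $p$ and $q$ and may change from line to line.

### 2.1. $K_n$ and the discovery times

#### 2.1.1. Dichotomy

Let $\Gamma$ be the countable group of finite permutations of the coordinates $(\xi_2,\xi_3,\ldots)$. Fix a value of $(\xi_2,\ldots,\xi_n)$ with $k-1$ ones. Jointly with this value, every set of $k$ species has positive probability of being $\{X_1,\ldots,X_n\}$. Given that set, the later increments are independent of the earlier ones. Hence $\Gamma$ preserves the null sets of $\mathcal L_p$.

A permutation of $X_1,\ldots,X_n$ leaves $K_n,K_{n+1},\ldots$ unchanged, so it only permutes $\xi_2,\ldots,\xi_n$. By the Hewitt–Savage law, every $\Gamma$-invariant set has probability 0 or 1.

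If $\mathcal L_p(B)=0<\mathcal L_q(B)$, the set $\Gamma B$ therefore has measure 0 under $\mathcal L_p$ and measure 1 under $\mathcal L_q$. The same holds with $p$ and $q$ interchanged. This proves the first assertion of Theorem 2.1.

#### 2.1.2. Continuous time

Following Karlin (1967), let the observations arrive at the points of an independent Poisson process of rate one. The times $T_i$ of first appearance of the species are independent, with densities $p_ie^{-p_it}$. Let $\Xi=\{T_1,T_2,\ldots\}$ be the unlabelled set of these times, and let $\Pi_p$ be its law. The set $\Xi$ is a function of $(K_n)$ and the Poisson process. Hence, if $\Pi_p$ and $\Pi_q$ are singular, so are $\mathcal L_p$ and $\mathcal L_q$.

Conversely, $(K_n)$ is a function of $\Xi$ and the set $\Xi'$ of arrival times of repeated values. Given $(T_i)$, the set $\Xi'$ is a Poisson process on $(\min\Xi,\infty)$ with intensity $1-R(t)$, where $R(t)=\sum_ip_i1\{T_i\ge t\}$. We have

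$$E\int_0^\infty(R-m_p)^2dt\le\sum_i\int_0^\infty p_i^2e^{-p_it}dt=1.$$

On $(\min\Xi,\infty)$ the functions $1-R$, $1-m_p$ and $1-m_q$ are bounded away from zero. Two Poisson processes with positive intensities $\lambda_1,\lambda_2$ have equivalent laws if $\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2<\infty$ (Brown (1971)). So the law of $(\Xi,\Xi')$ is replaced by an equivalent one if, given $\Xi$, we generate $\Xi'$ with intensity $1-m_p$ on $(\min\Xi,\infty)$.

If $H_1<\infty$, then $\int(m_p-m_q)^2\le4H_1<\infty$, and this same rule for generating $\Xi'$ can be used under $q$. Consequently, if $\Pi_p$ and $\Pi_q$ are not singular, neither are $\mathcal L_p$ and $\mathcal L_q$.

Finally, the triangle inequality in $\ell^2$ gives

$$\Big(\sqrt{m_p(t)}-\sqrt{a_{\lfloor t\rfloor}(p)}\Big)^2\le\sum_ip_i\Big(e^{-p_it/2}-(1-p_i)^{\lfloor t\rfloor/2}\Big)^2\le C\sum_ip_i(p_i+p_i^2t)^2e^{-p_it}.$$

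The integral of the right side is at most $C\sum_i p_i^2$. Together with the dichotomy, these facts give the following lemma.

**Lemma 2.5.** *Condition (2) holds if and only if $H_1<\infty$. If $\Pi_p$ and $\Pi_q$ are singular, so are $\mathcal L_p$ and $\mathcal L_q$. If $H_1<\infty$ and $\Pi_p,\Pi_q$ are not singular, then $\mathcal L_p$ and $\mathcal L_q$ are equivalent.*

#### 2.1.3. Linear statistics

We prove singularity by means of linear statistics, as is usual for rigidity of point processes (see Ghosh and Peres (2017)). Put $M=m_p+m_q$ and fix $\tau>1$.

First let $\varphi=1_{[0,\tau]}(m_p-m_q)/M$. The means of $\sum_i\varphi(T_i)$ under $p$ and $q$ differ by $A_\tau=\int_0^\tau(m_p-m_q)^2/M$, and both variances are at most $\int\varphi^2M=A_\tau$. If $H_1=\infty$, then $A_\tau\to\infty$, and Chebyshev's inequality shows that $\Pi_p$ and $\Pi_q$ are singular.

Next let $K(t)=\#\{i:T_i\le t\}$ and $w=1_{[1,\tau]}U/(t^2M)$. The means of $\int wK\,dt$ differ by $B_\tau=\int_1^\tau U^2/(t^2M)$. For $s\le t$ we have

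$$0\le\mathrm{Cov}(K(s),K(t))=\sum_i(1-e^{-p_is})e^{-p_it}\le s\sqrt{M(s)M(t)},$$

and likewise under $q$. With $v=t|w|\sqrt M$, both variances are therefore at most

$$\iint\frac{v(s)v(t)}{\max(s,t)}\,ds\,dt\le4\int v^2=4B_\tau.$$

(For this inequality, see Hardy et al. (1952), Chapter IX.) Thus $H_2=\infty$ also implies singularity, and Theorem 2.1 is proved.

### 2.2. $p_i$ and $q_i$

In this subsection we assume (4), and we write $m=m_p$.

#### 2.2.1. Regularity of $m$

By (4) and the monotonicity of $m$, there is $t_0\ge1$ such that

$$c\,(t/t')^C\le\frac{m(t')}{m(t)}\le C\,(t/t')^c\qquad(t_0\le t\le t'). \tag{5}$$

In particular, $\rho(t)$ and $\rho(t')$ are comparable when $t'/t$ is bounded.

The terms of $m(t)$ with $p_i\ge A/t$ have sum at most $e^{-A/2}m(t/2)$. Those with $p_i\le1/(At)$ have sum at most $e\,m(At)$. For a large constant $A$, both sums are at most $m(t)/4$ for all large $t$. Every term is at most $1/t$, so at least $\rho(t)/2$ terms remain. We replace $t$ by $At$, put $\lambda=A^2$ and enlarge $t_0$, to obtain

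$$\#\{i:1/(\lambda t)<p_i<1/t\}\ge c\rho(t)\qquad(t\ge t_0). \tag{6}$$

The set in (6) is therefore nonempty, which gives $\rho(t)\ge c$ for $t\ge t_0$.

Suppose that $H_1<\infty$. For $t/2\le s\le t$ we have $m_q(s)\ge m_q(t)$ and $m(s)\le Cm(t)$. Hence $(t/2)\big(\sqrt{m_q(t)}-\sqrt{Cm(t)}\big)_+^2\le H_1$. Since $\rho\ge c$, it follows that

$$m_q(t)\le Cm(t)\quad(t\ge t_0),\qquad\int_{t_0}^\infty\frac{U'^2}{m}\,dt<\infty. \tag{7}$$

From now on suppose also that $H_2<\infty$. Then

$$\int_{t_0}^\infty\frac{U'^2+U^2/t^2}{m}\,dt<\infty. \tag{8}$$

The elementary bound $\sup_{[t,2t]}U^2\le2t^{-1}\int_t^{2t}U^2+2t\int_t^{2t}U'^2$ now shows that

$$\eta(t):=\sup_{s\ge t}|U(s)|/\sqrt{\rho(s)}\to0\qquad(t\to\infty).$$

#### 2.2.2. Polynomial approximation

The values $\Phi_p(kt)$, $k=1,2,\ldots$, are essentially the moments of the points $e^{-p_it}$. We pass from moments to counting functions by polynomial approximation, a standard device (see, for example, Kong and Valiant (2017)).

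For $0<d\le1$, put

$$D(t,d)=\max\{\nu_p(t)-\nu_q(e^dt),\ \nu_q(t)-\nu_p(e^dt),\ 0\}.$$

Since $p$ and $q$ are nonincreasing, $D(t,d)$ is the number of indices $i$ for which one of $p_i,q_i$ is at least $1/t$ and the other is less than $e^{-d}/t$.

Fix an integer $l\ge1$. Choose a smooth $\psi:[0,1]\to[0,1]$ which equals 1 on $[0,e^{-1}]$ and 0 on $[\exp(-e^{-d}),1]$, with $|\psi^{(k)}|\le C_kd^{-k}$ for each $k$. Write $\psi(z)=1-z+z(1-z)h(z)$. Then $|h|\le C$ and $|h^{(l)}|\le C_ld^{-l}$.

Let $h_r$ be the best uniform approximation to $h$ by polynomials of degree at most $r$, where $r\ge l$. Jackson's theorem gives $|h-h_r|\le C_l(rd)^{-l}$ (see DeVore and Lorentz (1993), Chapter 7). Also $|h_r|\le2\sup|h|$ on $[0,1]$, so the absolute values of its coefficients have sum at most $C^r$. Hence

$$1-z+z(1-z)h_r(z)=\sum_{k=1}^{r+2}c_k(1-z^k),\qquad\sum_k|c_k|\le C^r.$$

We sum over $z=e^{-p_it}$ and over $z=e^{-q_it}$, and use

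$$\nu_p(t)\le\sum_i\psi(e^{-p_it})\le\nu_p(e^dt),\qquad\sum_ie^{-p_it}(1-e^{-p_it})\le t\,m_p(t),$$

together with the same bounds for $q$. By (7) and $|U(kt)|\le\eta(t)\sqrt{k\rho(t)}$, we obtain

$$D(t,d)\le C^r\eta(t)\sqrt{\rho(t)}+C_l(rd)^{-l}\rho(t)\qquad(t\ge t_0). \tag{9}$$

Letting $t\to\infty$ and then $r\to\infty$ shows that $D(t,d)=o(\rho(t))$ for each fixed $d$.

*Boundedness of $\delta_i$.* Suppose that $q_i<p_i/(e\lambda)$, and put $t=\lambda/p_i$. Every $j$ with $p_i/\lambda<p_j<p_i$ satisfies $j>i$, and is therefore counted by $D(t,1)$. Suppose instead that $q_i>e\lambda p_i$, and put $t=1/(e\lambda p_i)$. Every $j$ with $p_i<p_j<\lambda p_i$ satisfies $j<i$, and is counted by $D(t,1)$. In either case (6) gives $D(t,1)\ge c\rho(t)$, which is impossible for large $i$. Thus $\sup_i\delta_i<\infty$.

*Condition (i) implies (iii).* Choose $\kappa<1$ with $2\kappa\beta>1$, and then $l$ with $l(1-\kappa)\ge3\kappa$. For large $j$, let $B_j=\{i:2^{-j-1}<p_i\le2^{-j}\}$ and $\rho_j=\rho(2^j)$. Then $\#B_j\le C\rho_j$. Take $r=\lfloor c\log\rho_j\rfloor$, with $c$ so small that $C^r\le\rho_j^{1/4}$ in (9), and put $d=r^{-\kappa}$.

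An index $i\in B_j$ with $\delta_i>2d$ is counted by $D(t,d)$ for some $t$ with $\log t\in d\mathbb Z$ and $c\le t/2^j\le C$. There are $O(1/d)$ such values of $t$. By (9), the number of these indices is at most

$$Cd^{-1}\big(\rho_j^{3/4}+(rd)^{-l}\rho_j\big)\le Cd^2\rho_j.$$

Since the $\delta_i$ are bounded, we get $\sum_{i\in B_j}\delta_i^2/\rho_j\le Cd^2\le Cj^{-2\kappa\beta}$. This is summable in $j$.

*Condition (ii) implies (iii).* Here $\rho$ is bounded. Hence, for each $d$, the integer $D(t,d)$ vanishes for large $t$, and so $\delta_i\to0$. Put $x_i=\log(1/p_i)$, $y_i=\log(1/q_i)$ and $\Delta(x)=\nu_p(e^x)-\nu_q(e^x)$. The gaps between the $x_i$ are eventually bounded below, and $\Delta$ is bounded.

Let $\omega$ be the density of the logarithm of a standard exponential variable. Then $\Delta*\omega(x)=U(e^x)$, which belongs to $L^2(\mathbb R)$ by (8). The Fourier transform of $\omega$ is $\Gamma(1+iu)$, whose reciprocal grows at most exponentially, as do the derivatives of that reciprocal. Therefore the function $g(x)=\exp(-x^2/b^2)$ and its derivative are convolutions of $\omega$ with integrable functions. It follows that $\Delta*g$ and its derivative belong to $L^2$. Hence the numbers

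$$\Delta*g(x_i)=\sum_k\int_{x_k}^{y_k}g(x_i-x)\,dx$$

are square summable.

Fix $b$ small compared with the gaps. For large $i$, the term $k=i$ has absolute value at least $\delta_i/2$. The other terms have total absolute value at most $\sum_k\epsilon_{i-k}\delta_k$ with $\sum_k\epsilon_k\le1/4$, apart from a square summable contribution of finitely many $k$. Thus $\delta\le e+2\epsilon*\delta$ for some sequence $e\in\ell^2$. Since $\delta$ is bounded, iteration gives $\delta\in\ell^2$, and (iii) follows.

We have proved the following.

**Lemma 2.6.** *Suppose that (4) holds and $H_1+H_2<\infty$. Then (8) holds and $\sup_i\delta_i<\infty$. Moreover, each of (i) and (ii) implies (iii).*

### 2.3. Interpolation between $\Pi_p$ and $\Pi_q$

In 2.3.1 we assume (4), (8), (iii) and $\sup_i\delta_i<\infty$. For $0\le s\le1$, let the $T_i$ be independent with densities

$$f_i(t)=(1-s)p_ie^{-p_it}+sq_ie^{-q_it},$$

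and let $\Pi^s$ be the law of $\Xi$. We show that $\Pi^s$ is continuous in $s$ in total variation.

#### 2.3.1. Exchange of labels

Let $F$ be a measurable function of $\Xi\cap(0,\tau)$ with $|F|\le1$. Fix $0<s<1$ and put $\varepsilon=\min(s,1-s)$. The constants below do not depend on $F$, $\tau$ or $s$.

The first terms of the decomposition of Hoeffding (1948) are

$$F_i=E(F\mid T_i)-EF,\qquad F_{ij}=E(F\mid T_i,T_j)-F_i-F_j-EF.$$

They are orthogonal in $L^2$, so that

$$\sum_i\|F_i\|^2+\sum_{i<j}\|F_{ij}\|^2\le1. \tag{10}$$

For integrable functions $g,h$ with integral zero, put $\|g\|_i^2=\int g^2/f_i$ and

$$G_i(g)=\int E(F\mid T_i=t)\,g(t)\,dt,\qquad G_{ij}(g,h)=\iint E(F\mid T_i=t,T_j=t')\,g(t)h(t')\,dt\,dt'.$$

Since $F$ ignores the labels, the conditional expectation in $G_{ij}$ is symmetric in $(t,t')$. Hence $G_i(g)=\iint E(F\mid T_i=t,T_j=t')g(t)f_j(t')\,dt\,dt'$, and $G_j(g)$ is the same integral with $f_i$ in place of $f_j$. This gives the basic identity

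$$G_i(g)=G_j(g)+G_{ij}(g,f_j-f_i)\qquad(i\ne j). \tag{11}$$

It moves a perturbation from the label $i$ to the label $j$, at the cost of a term of second order. By the Cauchy–Schwarz inequality and the same symmetry,

$$|G_j(g)|\le\|F_j\|\,\|g\|_j,\qquad|G_{ij}(g,h)|\le\|F_{ij}\|\min\{\|g\|_i\|h\|_j,\ \|g\|_j\|h\|_i\}. \tag{12}$$

Put $u_i(t)=e^{-q_it}-e^{-p_it}$. Then $\partial f_i/\partial s=-u_i'$ and $\sum_iu_i=U$. The derivative in $s$ of the law of $\min(T_i,\tau)$ has total variation at most $2(p_i+q_i)\tau$, which is summable. Therefore

$$\frac d{ds}EF=\sum_iG_i(-u_i').$$

Let $t_b=t_0\lambda^b$, and let $(\chi_b)_{b\ge0}$ be a Lipschitz partition of unity on $[0,\infty)$ as follows. The function $\chi_0$ is supported on $[0,t_1]$. For $b\ge1$, $\chi_b$ is supported on $I_b=[t_{b-1},t_{b+1}]$ and satisfies $|\chi_b'|\le C/t_b$. The functions $g_{ib}=-(\chi_bu_i)'$ have integral zero, and

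$$\frac d{ds}EF=\sum_{b\ge0}\sum_iG_i(g_{ib}).$$

Only finitely many $b$ contribute, because $E(F\mid T_i=t)$ is constant for $t>\tau$. Each inner sum converges absolutely. The term $b=0$ is at most $C\sum_i(p_i+q_i)$ in absolute value.

For $b\ge1$, let $S_b=\{j:1/t_{b+1}<p_j<1/t_b\}$ and $N_b=\#S_b$. These sets are disjoint, and $N_b\ge ct_bm(t_b)$ by (6). Since the $\delta_j$ are bounded,

$$f_j\ge c/t_b\quad\text{on }I_b\qquad(j\in S_b). \tag{13}$$

We average (11) over $j\in S_b$. The terms with $b\ge1$ then have sum $\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_{b\ge1}\frac1{N_b}\sum_{j\in S_b}G_j\big(-(\chi_bU)'\big),\qquad\Sigma_2=\sum_{b\ge1}\frac1{N_b}\sum_{j\in S_b}\sum_{i\ne j}G_{ij}(g_{ib},f_j-f_i).$$

In $\Sigma_1$ the individual perturbations have been added up, so only $U$ appears. By (10), (12), (13) and (5),

$$\Sigma_1^2\le C\sum_{b\ge1}\frac{t_b}{N_b}\int_{I_b}\big((\chi_bU)'\big)^2dt\le C\int_{t_0}^\infty\frac{U'^2+U^2/t^2}{m}\,dt\le C. \tag{14}$$

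For $\Sigma_2$, put $\sigma_i=\min(p_i,q_i)$, and choose $C_0$ such that $\max(p_i,q_i)\le C_0\sigma_i$ for all $i$. Then

$$\max\{\varepsilon\sigma_ie^{-\sigma_it},\ \sigma_ie^{-C_0\sigma_it}\}\le f_i(t)\le C_0\sigma_ie^{-\sigma_it}. \tag{15}$$

By the mean value theorem, $|g_{ib}(t)|\le C\delta_i\sigma_i(1+\sigma_it)e^{-\sigma_it}$ on $I_b$. Let $j\in S_b$, $h=f_j-f_i$ and $x=\sigma_it_b$. Note that $c\le\sigma_jt_b\le C$. The bounds (13) and (15) give the following estimates.

- If $\sigma_i\le\sigma_j$, then $x\le C$, $\|g_{ib}\|_j^2\le C\delta_i^2x^2$ and $\|h\|_i^2\le C/(\varepsilon x)$.
- If $\sigma_j<\sigma_i\le C_0\sigma_j$, then $c\le x\le C$, $\|g_{ib}\|_i^2\le C\delta_i^2$ and $\|h\|_j^2\le C/\varepsilon$.
- If $\sigma_i>C_0\sigma_j$, then $x\ge c$, $\|g_{ib}\|_i^2\le C\varepsilon^{-1}\delta_i^2e^{-cx}$ and $\|h\|_j^2\le Cx$.

In every case the square of the minimum in (12) is at most $C\varepsilon^{-1}\delta_i^2xe^{-cx}$. Each unordered pair $\{i,j\}$ occurs at most twice in $\Sigma_2$, because $j$ determines $b$. Hence (10) gives

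$$\Sigma_2^2\le\frac C\varepsilon\sum_i\delta_i^2\sum_{b\ge1}\frac{p_it_be^{-cp_it_b}}{N_b}\le\frac C\varepsilon\sum_i\delta_i^2p_i\sum_{b\ge1}\frac{e^{-cp_it_b}}{m(t_b)}\le\frac C\varepsilon\sum_i\frac{\delta_i^2}{\rho(1/p_i)}. \tag{16}$$

In the last step we used (5), by which the sum over $b$ is at most $C/m(1/p_i)$.

By (14), (16) and (iii), we have $|dEF/ds|\le C\varepsilon^{-1/2}$, and this bound is integrable on $(0,1)$. Integrating in $s$ and letting $\tau\to\infty$, we arrive at the next lemma.

**Lemma 2.7.** *Suppose that (4), (8) and (iii) hold, and that $\sup_i\delta_i<\infty$. Then the total variation distance between $\Pi^s$ and $\Pi^{s'}$ is at most $C|s-s'|^{1/2}$ for all $s,s'\in[0,1]$.*

#### 2.3.2. A zero-one law

Let $B$ be a measurable set of infinite, locally finite configurations. Let $B^*$ consist of the configurations with the following property for all large $k$: the vectors $(t_1,\ldots,t_k)$ whose substitution for the $k$ smallest points gives an element of $B$ form a set of positive Lebesgue measure. Moving finitely many points does not affect membership in $B^*$. By Kolmogorov's zero-one law, $\Pi^s(B^*)$ is 0 or 1 for every $s$.

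For a finite set $A$ of labels, let $\pi_A$ be the conditional probability of $\{\Xi\in B\}$ given $(T_i)_{i\notin A}$. All densities $f_i$ are positive. Hence $\pi_A>0$ exactly when the substitutions for $(T_i)_{i\in A}$ which lead into $B$ have positive Lebesgue measure.

If $\Pi^s(B)=0$, then all $\pi_A$ vanish a.s., and $\Pi^s(B^*)=0$. On the other hand, all $\pi_A$ are positive a.s. on $\{\Xi\in B\}$. So $\Pi^s(B)>0$ implies $\Pi^s(B^*)=1$.

Under the assumptions of Lemma 2.7, the function $s\mapsto\Pi^s(B^*)$ is continuous, and therefore constant. Thus $\Pi^0=\Pi_p$ and $\Pi^1=\Pi_q$ have the same null sets. Combining this with Lemmas 2.5 and 2.6 and Theorem 2.1, we obtain Theorem 2.3.

Now assume (3). Then (4) holds and $\rho_b=\rho(2^b)$ grows at least geometrically, so (i) holds. By Lemma 2.5 and Theorems 2.1 and 2.3, it remains to show that $H_1<\infty$ implies $H_2<\infty$. By (7), the numbers $e_b=\big(\int_{2^b}^{2^{b+1}}U'^2/m\big)^{1/2}$ are square summable. The Cauchy–Schwarz inequality gives

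$$\rho_b^{-1/2}\sup_{2^b\le t\le2^{b+1}}|U(t)|\le C\rho_b^{-1/2}+\sum_{k=0}^be_k(\rho_k/\rho_b)^{1/2}.$$

The right side is square summable in $b$, by Young's inequality for convolutions. Hence $H_2<\infty$, and Theorem 2.2 follows.

### 2.4. Splitting of one species

Let $p$ and $q$ be as in Theorem 2.4. Then $U(t)\to-1$ and $m_p-m_q$ decreases exponentially, while $m_p$ decreases more slowly than every exponential. So $H_1<\infty$, and $H_2<\infty$ if and only if

$$\int_1^\infty\frac{dt}{t^2m_p(t)}<\infty. \tag{17}$$

Since $m_p(Cn)\le a_n(p)\le m_p(n)$, (17) is equivalent to $\sum_n1/(n^2a_n(p))<\infty$. If it fails, Theorem 2.1 gives singularity.

Assume (17). We pass the extra point to infinity, as Peres and Sly (2014) do for lattices. For this purpose we extract Bernoulli variables from the $T_i$, in the manner of McDonald (1979).

For $b\ge0$, let $v_b$ be the uniform density on $[2^b,2^{b+1})$, and put $w_{ib}=2^bp_i\exp(-2^{b+2}p_i)$. Comparison on each of these intervals shows that

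$$p_ie^{-p_it}\ge\sum_{b\ge0}w_{ib}\,\frac{v_b(t)+v_{b+1}(t)}2.$$

Thus $T_i$ can be generated as follows. With probability $w_{ib}$ it is of type $b$, and is drawn from $v_b$ or $v_{b+1}$ according to a fair coin. With the remaining probability it is drawn from a residual density.

The number $Z_b$ of points of type $b$ is a sum of independent Bernoulli variables, with mean $\mu_b=2^bm_p(2^{b+2})$. Hence

$$E\frac1{1+Z_b}=\int_0^1Ex^{Z_b}dx\le\int_0^1e^{-\mu_b(1-x)}dx\le\frac1{\mu_b}.$$

By (17), $\sum_b1/(1+Z_b)<\infty$ a.s. Choose $b_0$ such that, with positive probability, $Z_b\ge1$ for all $b\ge b_0$.

Condition on the types and on the residual points. Let $Y_b$ be the number of points of type $b$ drawn from $v_b$. The $Y_b$ are independent, with binomial laws $Bi(Z_b,1/2)$. Apart from the residual points, the interval $[2^b,2^{b+1})$ contains $Y_b+Z_{b-1}-Y_{b-1}$ independent uniform points, where $Z_{-1}=Y_{-1}=0$. If we replace $Y_b$ by $Y_b+1$ for every $b\ge b_0$, these numbers are unchanged except at $b_0$. The result is distributed as $\Xi$ with one additional independent point of density $v_{b_0}$.

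For the probabilities $\pi_y$ of $Bi(Z,1/2)$, we have

$$\sum_y\big(\sqrt{\pi_y}-\sqrt{\pi_{y-1}}\big)^2\le\sum_y\frac{(\pi_y-\pi_{y-1})^2}{\pi_y+\pi_{y-1}}=\frac2{Z+1}.$$

So the conditional laws of the original and shifted sequences have Hellinger affinity at least $\prod_{b\ge b_0}\{1-1/(Z_b+1)\}$. This product is positive with positive probability. Consequently $\Pi_p$ is not singular with respect to the law of $\Xi$ with the additional point.

The latter law is absolutely continuous with respect to $\Pi_q$, since exponential densities are positive everywhere. Hence $\Pi_p$ and $\Pi_q$ are not singular, and Lemma 2.5 completes the proof of Theorem 2.4.

We close with four examples.

(I) Let $p_i\sim ci^{-1/\alpha}$ with $0<\alpha<1$. Suppose that $a_n(q)-a_n(p)\sim c'n^{\beta-1}$, where $c'\ne0$ and $\beta<\alpha$. By Theorem 2.2, the laws are singular if and only if $\beta\ge\alpha/2$. Thus a term of order $n^\beta$ with $0<\beta<\alpha/2$ in an expansion of $EK_n$ cannot be estimated consistently from the curve.

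(II) Let $p_i=ci^{-1/\alpha}$ with $0<\alpha<1$, and let $1/2\le\gamma<3/4$. Divide the indices into consecutive blocks, whose length near $i$ is of order $i^\gamma$, and let $q$ be obtained by averaging $p$ over each block. Taylor's formula gives

$$|m_p(t)-m_q(t)|\le C\sum_ii^{2\gamma-2}p_i^2te^{-cp_it}=O\big(t^{\alpha(2\gamma-1)-1}\big).$$

So $H_1<\infty$, and the curves have equivalent laws. Yet $\sum_i\delta_i^2=\infty$, so the labelled discovery times have singular laws. In contrast, under (4) and (ii), Theorem 2.3 and Lemma 2.6 show that equivalence of the curves forces $\sum_i\delta_i^2<\infty$.

(III) Suppose that $EK_n=O(\log^2n)$. The Cauchy–Schwarz inequality gives

$$\sum_{N<n\le N^2}\frac1{n^2a_n(p)}\ge\frac{\big(\sum_{N<n\le N^2}1/n\big)^2}{EK_{N^2+1}}\ge c.$$

By Theorem 2.4, the splitting of one species is detected. This applies to almost every realization $p$ of a mixture of Dirichlet processes, for which $E(K_n\mid p)\sim\theta\log n$ by the strong laws quoted in Section 1.

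(IV) If $p_i$ is proportional to $\exp(-i^\gamma)$ with $0<\gamma\le1$, then $na_n(p)$ is of order $(\log n)^{1/\gamma-1}$. The splitting of one species is detected if and only if $\gamma\ge1/2$. In this family the transition occurs where $K_n$ is of order $\log^2n$.

Two ranges remain open. Theorems 2.2 and 2.3 do not cover regular variation with index one. When $p$ satisfies (4) but neither (i) nor (ii), we have proved the sufficiency of $H_1+H_2<\infty$ only under (iii) or in the situation of Theorem 2.4. Condition (iii) enters only through the bound (16), and we do not know whether it can be removed.

## References

Brown, M. (1971). Discrimination of Poisson processes. *Ann. Math. Statist.* **42**, 773–776.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive approximation.* Berlin: Springer.

Ghosh, S. and Peres, Y. (2017). Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Math. J.* **166**, 1789–1858.

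Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surveys* **4**, 146–171.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* **138**, 5674–5685.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge: Cambridge University Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Holroyd, A. E. and Soo, T. (2013). Insertion and deletion tolerance of point processes. *Electron. J. Probab.* **18**, no. 74.

Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49**, 214–224.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* **17**, 373–401.

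Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.* **1**, 705–711.

McDonald, D. R. (1979). On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* **24**, 613–619.

Nacu, Ş. (2006). Increments of random partitions. *Combin. Probab. Comput.* **15**, 589–595.

Peres, Y. and Sly, A. (2014). Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.

Yamato, H. (2012). Asymptotic distribution of number of distinct observations among a sample from mixture of Dirichlet processes. *Bull. Inform. Cybernet.* **44**, 41–47.

Zito, A., Rigon, T., Ovaskainen, O. and Dunson, D. B. (2020). Bayesian nonparametric modelling of sequential discoveries. arXiv:2011.06629.
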